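# Tensor Prediction Without Refutation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Barak and Moitra located the apparent computational threshold for tensor prediction by computing the Rademacher complexity of sum-of-squares norms. We ask whether this method finds the right threshold under other sampling distributions, and show that it need not. Our example is the prediction of $n\times n\times N$ tensors that are close to a sum of a few terms $A_{ij}B_{ik}C_{jk}$. This is low rank tensor prediction under a structured distribution with uniform marginals.

For every $N=n^\gamma$ with $\gamma\ge1$, we determine the exact sample exponent at which the sum-of-squares norms begin to generalize. We also give a polynomial time algorithm that tolerates arbitrary bounded noise, and whose exponent is optimal among low-degree estimators. The algorithm's exponent is strictly smaller for every $\gamma>1$. For $N=n^3$ it uses $\tilde O(n^4)$ observations, which is the information theoretic limit, while even $n^{\Omega(1)}$ levels of the hierarchy overfit with $n^{17/4-\varepsilon}$ observations. The lower bound rests on a pseudo-distribution over high-girth subgraphs of constant relative density in a random graph, built by stacking linear systems.

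## 1 Introduction

A standard way to recover a structured object from a few noisy measurements is to minimize an atomic norm subject to agreeing with the data [7]. When that norm is hard to compute, one uses a relaxation $\mathcal K$ of its unit ball and solves

$$(K)\qquad \min\|X\|_{\mathcal K}\quad\text{s.t.}\quad \frac1m\sum_{x\in\Omega}|X_x-M_x|\le\eta .$$

Here $M$ is the unknown object, $\Omega$ is a set of about $m$ observed locations, and $\eta$ is a tolerance.

Barak and Moitra [6] carried out this program for low rank $n\times n\times n$ tensors. The relaxations given by the sum-of-squares hierarchy have small Rademacher complexity once $m$ passes roughly $n^{3/2}$, and not before. The reason is that bounding this complexity amounts to strongly refuting a random 3-XOR formula. They proposed such calculations as a general way of finding computational phase transitions in statistics. For uniform sampling, later work has reinforced this picture [1, 16, 20, 21, 22, 23].

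However, refutation asks for more than prediction does. A refutation must be sound for every set of locations. A predictor may trust that the locations were drawn at random. We ask whether this difference can affect the sample exponent:

> Can a polynomial time algorithm predict noisy low rank tensors from polynomially fewer independent observations than the sum-of-squares norms need?

We show that it can, and we compute both exponents in a natural family of examples.

### 1.1 Tensor Prediction on Triangles

Take $n$ *rows*, $n$ *columns* and $N\ge n$ *slices*, and regard them as the vertices of a complete tripartite graph. An entry $x=(i,j,k)$ of an $n\times n\times N$ tensor is then a triangle. Put a sign $y_e$ on every edge, and call

$$\chi_x=y_{ij}\,y_{ik}\,y_{jk}$$

an *atom*. Let $\mathcal A$ be the convex hull of the atoms, and let $\mathcal K_D$ be its degree $D$ sum-of-squares relaxation (Definition 3.2).

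There are two ways to read this model. First, a tensor $T_{ijk}=\sum_{\ell=1}^rA^\ell_{ij}B^\ell_{ik}C^\ell_{jk}$ with factors in $[-1,1]$ has $\|T\|_{\mathcal A}\le r$. This is the Bhattacharya–Mesner notion of rank [18], which has been used to complete video data [26]. Second, an atom is an ordinary rank one tensor in $\mathbb R^{n^2}\otimes\mathbb R^{nN}\otimes\mathbb R^{nN}$, restricted to the locations $((i,j),(i,k),(j,k))$. So this is the problem of [6] under a different sampling distribution. Up to scaling, $\mathcal K_D$ is the restriction of their relaxation for perfectly balanced factors.

Each entry is observed independently with probability $p$, and $m=pn^2N$. Inner products $\langle\cdot,\cdot\rangle$ and norms $\|\cdot\|_2$ of tensors are averages over entries. With independent random signs $\sigma_x$, the Rademacher complexity is

$$R^m(\mathcal K)=\mathbb E\,\sup_{X\in\mathcal K}\frac1m\sum_{x\in\Omega}\sigma_xX_x .$$

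### 1.2 Our Results

Except in Theorem 1.1, we take $N=\lceil n^\gamma\rceil$ and $p=n^{-\alpha}$ for constants $\gamma\ge1$ and $\alpha>0$. A larger $\alpha$ means fewer observations. The two thresholds are

$$\alpha_{\rm pred}=\min\Big\{1,\ \frac12+\frac{\gamma-1}{4}\Big\},\qquad 
\alpha_{\rm sos}=\max_{t=2,3,\dots}\ \min\Big\{1-\frac1t,\ \frac12+\frac{\gamma-1}{2t}\Big\}.$$

They agree when $\gamma=1$, and $\alpha_{\rm sos}<\alpha_{\rm pred}$ for every $\gamma>1$. The corresponding numbers of observations are as follows.

| $N$ | parameters | polynomial time prediction | sum-of-squares norms |
|---|---|---|---|
| $n$ | $n^2$ | $n^{5/2}$ | $n^{5/2}$ |
| $n^2$ | $n^3$ | $n^{13/4}$ | $n^{10/3}$ |
| $n^3$ | $n^4$ | $n^{4}$ | $n^{17/4}$ |
| $n^\gamma$, integer $\gamma\ge3$ | $n^{\gamma+1}$ | $n^{\gamma+1}$ | $n^{\gamma+1+1/(\gamma+1)}$ |

#### 1.2.1 Upper Bounds

Our algorithm is agnostic. The tensor $M$ is arbitrary, provided it is fixed before $\Omega$ is drawn.

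**Theorem 1.1.** *There is an absolute constant $C$ such that the following holds. Let $N\ge n\ge2$, $r\ge1$ and $\varepsilon,\delta\in(0,1)$, and suppose*

$$p\ \ge\ C\,(r/\varepsilon)^{64}\,\delta^{-2}\log^2N\cdot\max\{n^{-1},(nN)^{-1/4}\}.$$

*There is a polynomial time algorithm that, for every $M$ with entries in $[-1,1]$, outputs with probability $1-\delta$ a tensor $X$ satisfying*

$$\|X-M\|_2^2+\|X-T\|_2^2\le\|T-M\|_2^2+\varepsilon\qquad\text{whenever }\|T\|_{\mathcal A}\le r .$$

We have not optimized the dependence on $r/\varepsilon$. The hierarchy also succeeds, once it is given more data.

**Theorem 1.2.** *If $\alpha<\alpha_{\rm sos}$, there are constants $D$ and $c>0$ with $R^m(\mathcal K_D)=O(n^{-c})$.*

#### 1.2.2 Lower Bounds

Our main result is that Theorem 1.2 is tight. With fewer observations, a tensor of constant norm can memorize arbitrary labels while predicting zero almost everywhere else.

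**Theorem 1.3 (Main theorem).** *If $\alpha_{\rm sos}<\alpha<1$, there are constants $c,c'>0$ such that the following holds with probability $1-o(1)$ over $\Omega$. There is a set $E$ of entries with $|E|=o(n^2N)$ and $|E\cap\Omega|=o(m)$ such that, for every $\sigma\in\{\pm1\}^\Omega$ and every $D\le n^{c'}$, some $X\in\mathcal K_D$ has*

$$X_x=c\,\sigma_x\ \text{ for }x\in\Omega\setminus E,\qquad X_x=0\ \text{ for }x\notin\Omega\cup E .$$

*In particular $R^m(\mathcal K_D)\ge c-o(1)$.*

Consequently the estimator itself fails, however it is analyzed.

**Corollary 1.4.** *Let $\alpha_{\rm sos}<\alpha<\alpha_{\rm pred}$, and fix $\eta,\varepsilon>0$. There is a $\pm1$ tensor $M$ with $\|M\|_{\mathcal A}=O(1)$ for which, with probability $1-o(1)$:*

*(a) the algorithm of Theorem 1.1 achieves $\|X-M\|_2^2=o(1)$;*

*(b) for every $4\le D\le n^{c'}$, every optimal solution of $(K)$ with $\mathcal K=\mathcal K_D$ has $\|X-M\|_2^2\ge1-\varepsilon$.*

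The zero tensor has error $1$. Finally, the exponent of Theorem 1.1 is optimal for low-degree estimators.

**Theorem 1.5.** *If $\alpha>\alpha_{\rm pred}$, there is $c>0$ such that the following holds. Let $M$ be a uniformly random atom and let $x$ be any entry. With probability $1-o(1)$ over $\Omega$, the value $M_x$ is independent of every set of at most $n^c$ observed values.*

Thus no polynomial of degree $n^c$ in the observed values correlates with $M_x$, even if its coefficients depend arbitrarily on $\Omega$.

### 1.3 Thresholds via Hierarchies?

For $\gamma\ge3$, the method of [6] reports a polynomial gap between statistics and computation, although there is none. Our example does not contradict their conjecture for uniform sampling. It shows that this kind of evidence can be wrong about the exponent, already for third-order tensors of constant rank.

Sum-of-squares is known to be beaten by Gaussian elimination and by lattice reduction [29], but those methods need nearly exact data. It is also beaten by a recent subexponential time refutation algorithm for linear systems [14]. In the Sherrington–Kirkpatrick model there is evidence of a constant factor gap between search and certification [4, 19]. Here the gap is polynomial, and the winning algorithm is a noise tolerant spectral method. We know of no earlier separation of this kind for tensor prediction.

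### 1.4 Further Related Work

Kothari and Livni [15] showed that efficient agnostic learning is equivalent, up to polynomial losses, to a task that they call refutation. Their task only requires distinguishing between independent samples from two kinds of distributions. Our results separate it from sum-of-squares certification. Wedge sampling [17] achieves nearly linear sample complexity by observing correlated pairs of entries. In our model the observations are independent.

The sample $\Omega$ is a random 2-complex. For $N=n$, the common threshold $p=n^{-1/2}$ is the one that Babson, Hoffman and Kahle [3] found for simple connectivity, and we follow them in counting with Euler characteristics. XOR formulas on the triangles of explicit complexes appear in [9].

Several of our tools are borrowed. Section 4 uses a Gram matrix with deleted diagonal, as in [20], and boosting in the style of [10, 27]. Section 5 uses repeated Cauchy–Schwarz [2], organized by reflections as in [8]. Section 6 uses closed sets in the sense of [13, 25], and the strategy of orthogonalizing local distributions from [5, 16]. The new ingredient is a tower of linear systems, each chosen according to the pseudo-solution of the previous ones.

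## 2 Connections Between Prediction, 3-XOR and Surfaces

This section is informal and is not used in the proofs.

Random labels give a 3-XOR formula $\{\chi_x=\sigma_x\}_{x\in\Omega}$. A set of clauses whose left sides multiply to $1$ is essentially a closed surface. A surface with $f$ triangles has at most $f/2+2$ vertices. If each slice vertex lies in $2t$ triangles, the expected number of copies of a large surface of small genus is roughly

$$n^{f\left(\frac12+\frac{\gamma-1}{2t}-\alpha\right)}.$$

An estimator may use any surfaces that are present. The best choice is $t=2$, in which each slice contributes a 4-cycle. This gives $\alpha_{\rm pred}$.

A certificate must also *prove* that the clauses on which an assignment has an advantage contain such cycles. Cauchy–Schwarz forces $2t$-cycles in a slice only above the Moore bound, that is, when $\alpha<1-1/t$. This gives $\alpha_{\rm sos}$.

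Between the two thresholds the formula contains short contradictions, so the lower bounds of Grigoriev and Schoenebeck [11, 24] do not apply directly. One would like to keep a constant fraction of the clauses in such a way that no slice has a short cycle. For $\alpha<2/3$ this is impossible, because every constant fraction of such a random graph contains a 4-cycle [12]. We show that the hierarchy cannot rule it out.

## 3 Norms and Notation

**Definition 3.1.** For even $D$, a *degree $D$ pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $D$ in the $y_e$, modulo $y_e^2=1$. It satisfies $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}P^2\ge0$ whenever $\deg P\le D/2$.

Such a functional obeys Cauchy–Schwarz, and gives each monomial a value in $[-1,1]$.

**Definition 3.2.** For even $D\ge4$, $\mathcal K_D$ is the set of tensors $X_x=\tilde{\mathbb E}\chi_x$, where $\tilde{\mathbb E}$ ranges over degree $D$ pseudo-expectations. We write $\|\cdot\|_{\mathcal K_D}$ and $\|\cdot\|_{\mathcal A}$ for the norms with unit balls $\mathcal K_D$ and $\mathcal A$.

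Give rows and columns weight $1$ and slices weight $\gamma$. Write $w(U)$ for the total weight of a vertex set $U$. An edge or triangle is *inside* $U$ if all its vertices are in $U$.

We add sets modulo $2$. For a set $Q$ of triangles, $\partial Q$ is the set of edges lying in an odd number of them. The *link* of a slice $k$ in $Q$ is the bipartite graph $\{ij:(i,j,k)\in Q\}$. A *$2\ell$-wheel* is a set of $2\ell$ triangles with a common slice, its *hub*, whose link is a cycle, its *rim*.

## 4 Prediction via Two Matrix Problems

In this section $\|\cdot\|$ is the operator norm. We use the following inequality.

**Theorem 4.1 ([28]).** *If $Y_1,Y_2,\dots$ are independent mean zero $n\times n$ random matrices, $n\ge2$, and $v=\max\{\|\sum\mathbb EY_aY_a^T\|,\|\sum\mathbb EY_a^TY_a\|\}$, then*

$$\mathbb E\Big\|\sum_aY_a\Big\|=O\Big(\sqrt{v\log n}+\log n\cdot\big(\mathbb E\max_a\|Y_a\|^2\big)^{1/2}\Big).$$

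We split $\Omega$ into $s$ independent *batches* of rate $q$, where $(1-q)^s=1-p$ and so $q\ge p/s$. To do this, assign each observed entry to batches by $s$ coins of bias $q$, conditioned on at least one head. Write

$$q=\lambda\max\{n^{-1},(nN)^{-1/4}\}.$$

We will have $\lambda\ge1$, and $\lambda\le n$ because $q\le1$.

Let $R$ have entries in $[-1,1]$. Given a fresh batch, let $\hat R$ equal $R/q$ on the batch and zero elsewhere. Define

$$S(i,i',j,j')=\mathbb E_k\,R_{ijk}R_{i'jk}R_{ij'k}R_{i'j'k}.$$

**Claim 4.2.** *Every $T\in\mathcal A$ satisfies $\langle R,T\rangle^4\le\|S\|_2$.*

*Proof.* We may assume that $T$ is an atom. In each slice, two applications of Cauchy–Schwarz remove the factors $y_{ik}$ and $y_{jk}$. Averaging over $k$ with Jensen's inequality gives

$$\langle R,T\rangle^4\le\mathbb E_{i,i',j,j'}\,S(i,i',j,j')\,y_{ij}y_{i'j}y_{ij'}y_{i'j'}\le\|S\|_2 .\qquad\square$$

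**Lemma 4.3.** *From one batch we can compute $\tilde S$ with entries in $[-1,1]$ such that $\mathbb E\|\tilde S-S\|_2^2=O(\log^2N/\lambda)$.*

*Proof.* Set $\tilde S=0$ when $i=i'$, which costs at most $1/n$. Now fix $i\ne i'$. The matrix $G=S(i,i',\cdot,\cdot)$ is positive semidefinite with diagonal at most $1$.

Put $\pi=q^2$ and $z_k(j)=\hat R_{ijk}\hat R_{i'jk}$. These variables are independent, are bounded by $1/\pi$, and are nonzero with probability at most $\pi$. Let $Y_k$ be $z_kz_k^T$ with its diagonal set to zero, and let $\hat G=\frac1N\sum_kY_k$. Then $\mathbb E\hat G$ is $G$ with its diagonal set to zero.

The diagonal entries of $\mathbb EY_k^2$ are at most $n/\pi^2$, and the others are at most $n/\pi$ in absolute value. So $\|\mathbb EY_k^2\|\le n/\pi^2+n^2/\pi$. Also $\|\mathbb EY_k\|\le n$ and $\|Y_k\|\le d_k/\pi^2$, where $d_k$ is the size of the support of $z_k$. A Chernoff bound gives $(\mathbb E\max_k d_k^2)^{1/2}=O(n\pi+\log N)$.

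Since $nN\pi^2\ge\lambda^4$ and $N\pi\ge\lambda^2$, Theorem 4.1 yields

$$\frac{\mathbb E\|\hat G-G\|}{n}\le\frac1n+O\left(\sqrt{\frac{\log n}{nN\pi^2}+\frac{\log n}{N\pi}}+\frac{\log n}{N\pi}+\frac{\log^2N}{nN\pi^2}\right)=O\Big(\frac{\log^2N}{\lambda}\Big).$$

Let $\tilde G$ be a nearest matrix to $\hat G$, in operator norm, among positive semidefinite matrices with diagonal at most $1$. Then $\tilde G-G$ has operator norm at most $2\|\hat G-G\|$ and nuclear norm at most $2n$. Hence $n^{-2}\|\tilde G-G\|_F^2\le4\|\hat G-G\|/n$. Set $\tilde S(i,i',\cdot,\cdot)=\tilde G$. $\square$

Fixing $(i',j')$ turns $\tilde S$ into a candidate for the factor $y_{ij}$. What remains is a matrix problem in each slice.

**Lemma 4.4.** *From two batches we can compute a tensor $F$ with $\|F\|_2\le1$ and a number $\theta$ such that*

$$\langle R,F\rangle\ge\theta-\xi\qquad\text{and}\qquad\theta\ge\max_{T\in\mathcal A}\langle R,T\rangle^8-\xi,$$

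*where $\xi\ge0$ and $\mathbb E\xi=O(\log N/\sqrt\lambda)$.*

*Proof.* Compute $\tilde S$ from the first batch. For each $(i',j',k)$, consider the matrix $W_{ij}=R_{ijk}\tilde S(i,i',j,j')$. Define $\hat W$ in the same way, with $\hat R$ from the second batch. Since $qn\ge\lambda$, Theorem 4.1 gives $\mathbb E\|\hat W-W\|/n=O(\log N/\sqrt\lambda)$.

Let $u,v$ be top singular vectors of $\hat W$, scaled to length $\sqrt n$, and put $F^{i'j'}_{ijk}=\tilde S(i,i',j,j')u_iv_j$. Define

$$F=\mathbb E_{i',j'}F^{i'j'},\qquad\theta=\mathbb E_{i',j',k}\frac{\|\hat W\|}{n},\qquad\xi=\mathbb E_{i',j',k}\frac{\|\hat W-W\|}{n}+\|\tilde S-S\|_2 .$$

Then $\|F\|_2\le1$ and $\langle R,F\rangle=\mathbb E_{i',j',k}\,u^TWv/n^2\ge\theta-\xi$. On the other hand,

$$\|W\|/n\ \ge\ R_{i'j'k}\,\mathbb E_{i,j}\,W_{ij}R_{ij'k}R_{i'jk}.$$

The right side averages to $\langle S,\tilde S\rangle\ge\|S\|_2^2-\|\tilde S-S\|_2$. So $\theta\ge\|S\|_2^2-\xi$, and Claim 4.2 finishes the proof. $\square$

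*Proof of Theorem 1.1.* Let $\kappa=\frac12(\varepsilon/10r)^8$ and start from $X=0$. In each round, put $R=(M-X)/2$. Use two fresh batches to compute $F$ and $\theta$, and a third to compute $\theta'=-\langle\hat R,X\rangle$. Then:

- if $\theta\ge\kappa$, add $\kappa F$ to $X$;
- otherwise, if $\theta'\ge\kappa$, add $-\kappa X$ to $X$;
- otherwise, stop and output $X$.

After each update, clip the entries to $[-1,1]$.

Call a round *good* if $\xi\le\kappa/2$ and $|\langle\hat R-R,X\rangle|\le\kappa/2$. The latter quantity has expectation at most $(qn^2N)^{-1/2}$. By Markov's inequality, the first $\lceil\kappa^{-2}\rceil+1$ rounds are all good with probability $1-O(\kappa^{-3}\log N/\sqrt\lambda)$. They use $s=O(\kappa^{-2})$ batches, so the assumption on $p$ makes this probability at least $1-\delta$.

In a good round, the update direction has norm at most $1$ and inner product at least $\kappa$ with $M-X$. So $\|M-X\|_2^2$ drops by at least $\kappa^2$, and the algorithm stops within these rounds. When it stops, $\langle R,T\rangle\le\varepsilon/10$ for all $\|T\|_{\mathcal A}\le r$, and $-\langle R,X\rangle\le\varepsilon/10$. Therefore

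$$\|X-M\|_2^2+\|X-T\|_2^2-\|T-M\|_2^2=4\langle R,T-X\rangle\le\varepsilon.\qquad\square$$

## 5 Reflections in $\mathcal K_D$

We prove Theorem 1.2 by reflecting a single triangle until it becomes a closed surface.

Let $Z_x=\sigma_x$ on $\Omega$ and $Z_x=0$ elsewhere. For each $Z$, fix a pseudo-expectation maximizing $\tilde{\mathbb E}\sum_xZ_x\chi_x$. Put $g_x=Z_x\chi_x/p$.

A *pattern* $H$ is a fixed set of triangles on abstract rows, columns and slices. Define

$$\tau(H)=\mathbb E_Z\,\mathbb E_\phi\,\tilde{\mathbb E}\prod_{x\in H}g_{\phi(x)},$$

where $\phi$ is a uniformly random injection of the vertices that preserves their types. Then $|\tau(H)|\le1$, and $\tau$ of a single triangle is $R^m(\mathcal K_D)$. We write $\tau(H;H_0)$ for the same average with the extra factor $\nu=\prod_{x\in H_0}|Z_{\phi(x)}|/p$.

For disjoint vertex sets $B$ and $U$ of $H$, let

$$\mathrm{ex}(U|B)=w(U)-\alpha\cdot\#\{\text{triangles inside }B\cup U\text{ but not inside }B\}.$$

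Call $B$ a *mirror* if $\mathrm{ex}(U|B)>0$ for all nonempty $U$.

**Lemma 5.1.** *Let $B$ be a mirror of $H=H_0\sqcup H_1\sqcup H_2$. Here $H_0$ consists of the triangles inside $B$, and $H_1$ and $H_2$ share no vertex outside $B$. Let $H'$ consist of two copies of $H_1$ glued along $B$. If $D\ge6|H|$, then for some $c>0$,*

$$\tau(H)^2\le\tau(H';H_0)+O(n^{-c}).$$

*Proof.* For an injection $\phi$ of $B$, let $P_a$ be the average of $\prod_{x\in H_a}g_{\phi(x)}$ over injective extensions of $\phi$ to $H_a$. The product over $H_0$ equals $\nu P_0$, where $P_0$ is a signed monomial. The functional $\mathcal L(P)=\mathbb E_Z\mathbb E_\phi\,\nu\,\tilde{\mathbb E}P$ is nonnegative on squares. So

$$\mathcal L(P_0P_1P_2)^2\le\mathcal L(P_1^2)\,\mathcal L(P_2^2).$$

Each of these three terms is an average over two independent extensions. Let $U$ be the set of vertices outside $B$ that the first extension maps into the image of the second. A given $U$ occurs with probability $O(n^{-w(U)})$. Only triangles inside $B\cup U$ can be used twice, and each of those multiplies the expected absolute value of the coefficient by $1/p$. Hence overlapping extensions contribute $O(\sum_{U\ne\emptyset}n^{-\mathrm{ex}(U|B)})=O(n^{-c})$.

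Up to this error, the three terms equal $\tau(H)$, $\tau(H';H_0)$, and a number at most $1$. $\square$

When $H_0$ and $H_2$ are empty, we call this step a *reflection*.

Suppose that $H$ has two disjoint mirrors with no triangles inside them. Glue copies of $H$ into a chain, using the two mirrors alternately. Then each end of the chain is again a mirror. Indeed, if we add the vertices of $U$ one copy at a time, starting from that end, each copy with a new vertex contributes a positive amount to $\mathrm{ex}$. So reflections produce chains whose length is any power of two.

*Proof of Theorem 1.2.* Let $t\ge2$ be the least integer with $\alpha<1-1/t$. Since $\alpha<\alpha_{\rm sos}$, we have $\alpha<\frac12+\frac{\gamma-1}{2t}$. This is the first inequality in

$$\gamma+t-1>2\alpha t,\qquad\gamma>\alpha(t-1).\tag{1}$$

The second is trivial for $t=2$. For $t\ge3$ it follows from the first, because $\alpha\ge\frac{t-2}{t-1}\ge\frac{t-1}{t+1}$.

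*From a triangle to a wheel.* A *fan* is a pattern with one slice $k$, whose link is a path $v_0v_1\cdots$. The slice together with an endpoint is a mirror, since $U$ adds at most $|U|$ triangles. So reflections produce a fan with at least $t$ triangles.

The set $\{k,v_0,v_t\}$ is also a mirror. Here $U$ adds at most $|U|$ triangles unless it contains $v_1,\dots,v_{t-1}$, and $t-1>\alpha t$. Apply Lemma 5.1 with $H_1$ the first $t$ triangles. This produces a $2t$-wheel.

*From a wheel to a strip.* Draw the rim as a rectangle whose top and bottom are single edges, and whose left and right sides have $t$ vertices each. We check that each side is a mirror. If $U$ omits the hub, it adds no triangles. If $U$ contains the hub and $u<t$ rim vertices, it adds at most $t-1+u$ triangles. If $U$ contains everything outside the side, it has weight $\gamma+t$ and adds $2t$ triangles. In each case $\mathrm{ex}>0$ by (1). So reflections produce a strip of $\ell$ wheels, for any power of two $\ell$.

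*From a strip to a grid.* Let $B$ be the bottom of the strip. Suppose that $U$ has $z$ hubs and $u$ rim vertices, and adds $f>0$ triangles. Each rim has two vertices in $B$, and each rim vertex lies on at most two rims. A subgraph of a cycle has no more edges than vertices, so $f\le2z+2u$. Also $f\le2tz$. Hence

$$w(U)=(u+z)+(\gamma-1)z\ge\Big(\frac12+\frac{\gamma-1}{2t}\Big)f>\alpha f .$$

So the bottom is a mirror, and likewise the top. Reflections now produce an $\ell\times\ell$ grid $H$ of wheels.

*Closing up.* Let $V$ be the vertex set of the grid and $B_0$ its outer boundary. By (1), for a large constant $\ell$,

$$\mathrm{ex}(V\setminus B_0\,|\,B_0)=(\gamma+t-1-2\alpha t)\ell^2+O(\ell)>0 .$$

Let $U_0$ be an inclusion-maximal minimizer of $\mathrm{ex}(\cdot|B_0)$, possibly empty. Then $B=B_0\cup U_0$ is a mirror, and $B\ne V$.

Apply Lemma 5.1 with $H_1$ the nonempty set of triangles not inside $B$. Every edge of $H$ not inside $B$ lies in exactly two triangles, so $\partial H'=0$. The product of the $\chi_x$ over $H'$ is therefore $1$. Since the signs $\sigma_x$ are independent, $\tau(H';H_0)=0$.

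We have used Lemma 5.1 a constant number of times. Tracing the inequalities backwards proves the theorem. $\square$

## 6 Sum-of-Squares Lower Bounds

Fix $\alpha_{\rm sos}<\alpha<1$, and let $t$ be the least integer with $\alpha\le1-1/t$. Since $\alpha>\alpha_{\rm sos}\ge1/2$, we have $t\ge3$, and we can choose constants $\beta,\beta'$ with

$$\max\Big\{1-\frac1{t-1},\ \frac12+\frac{\gamma-1}{2t}\Big\}<\beta<\beta'<\alpha.\tag{2}$$

### 6.1 Closed Sets

Let $f(A)$ be the number of observed triangles inside a vertex set $A$. The function $\rho(A)=w(A)-\beta f(A)$ is submodular. Let $L=n^{(\alpha-\beta')/6}$.

With probability $1-o(1)$, every $A$ with $|A|\le L$ has $\beta'f(A)\le w(A)$. Indeed, there are $O(1)^an^{w}$ sets of size $a$ and weight $w\ge a$, and each fails with probability at most $(L^3p)^{w/\beta'}=n^{-(1+\Omega(1))w}$. We assume this event from now on. With $\Lambda=\gamma/(1-\beta/\beta')$, it gives

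$$\gamma|A|/\Lambda\le\rho(A)\le\gamma|A|\qquad\text{for }|A|\le L.\tag{3}$$

**Definition 6.1.** A vertex set $B$ is *closed* if $|B|\le L/2\Lambda$ and $\rho(A)\ge\rho(B)$ for every $A\supseteq B$ with $|A|\le L$.

If $B$ is closed, and $Q$ is a set of observed triangles inside some closed set, then the definition gives

$$w(V(Q)\setminus B)\ \ge\ \beta\cdot\#\{x\in Q:\ x\text{ is not inside }B\}.\tag{4}$$

**Lemma 6.2.**

*(a) Every set $U$ with $|U|\le L/2\Lambda^2$ lies in a closed set of size at most $\Lambda|U|$.*

*(b) The intersection of two closed sets is closed.*

*(c) With probability $1-o(1)$, the set $E$ of triangles whose vertex set is not closed has $|E|=o(n^2N)$ and $|E\cap\Omega|=o(m)$.*

*Proof.* For (a), minimize $\rho$ over supersets of $U$ of size at most $L$, and use (3).

For (b), suppose that $A\supseteq B\cap B'$, $|A|\le L$ and $\rho(A)<\rho(B\cap B')$. Then $|A|\le L/2$ by (3). Submodularity gives

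$$\rho(A)\ge\rho(A\cap B)+\rho(A\cup B)-\rho(B)\ge\rho(A\cap B).$$

In the same way $\rho(A\cap B)\ge\rho(B\cap B')$, a contradiction.

For (c), suppose that $x$ is not closed. By (3), it has an extension to at most $3\Lambda$ vertices that adds $f\ge1$ observed triangles and weight less than $\beta f$. The expected number of such extensions is $O(n^{\beta-\alpha})$, whether or not $x$ is observed. Apply Markov's inequality. $\square$

### 6.2 Relations Between Closed Sets

We now show that, in the absence of short wheels, two closed sets have no unexpected linear relations.

**Lemma 6.3.** *Let $G$ be a graph with no cycle shorter than $g$, and let $B,B'$ be vertex sets. Let $Q$ be a minimal nonempty set of $g$-cycles such that each edge of their sum $\Sigma$ is inside $B$ or inside $B'$. Suppose $\Sigma\ne0$. In the union $H$ of these cycles, let $v(U)$ count the vertices not in $U$, and let $e(U)$ count the edges not inside $U$.*

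*Then there are $B_1,B_2\in\{B,B'\}$, possibly equal, such that each edge of $\Sigma$ is inside $B_1$ or $B_2$, and*

$$v(B_1)+v(B_2)\le\Big(1-\frac2g\Big)\big(e(B_1)+e(B_2)\big),\qquad e(B_1)+e(B_2)\le g|Q|.$$

*Proof.* By minimality, $H$ is connected. If $B$ meets $H$, merge the vertices of $B$ and delete the edges inside $B$. The cycle space of the resulting multigraph has dimension $e(B)-v(B)$. The cycles of $Q$ map into this space, and by minimality no proper nonempty subset of them sums to zero there.

Suppose first that $\Sigma$ lies entirely inside one of the two sets, say $B$. Take $B_1=B_2=B$. We have $e(B)-v(B)\ge|Q|-1$. Each edge not inside $B$ lies in at least two cycles. Also $\Sigma$ has at least $g$ edges, since it contains a cycle. So $2e(B)\le g(|Q|-1)$, and both inequalities follow.

Otherwise take $B_1=B$ and $B_2=B'$. Both meet $H$, and the sum of all of $Q$ is nonzero in both quotients. So $e(B_a)-v(B_a)\ge|Q|$ for $a=1,2$. An edge counted by both $e(B_1)$ and $e(B_2)$ lies in at least two cycles. Hence $e(B_1)+e(B_2)\le g|Q|$, and the first inequality follows. $\square$

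In the next two lemmas, $B,B'\subseteq A$ are closed sets and $\Gamma$ is a set of observed triangles inside $A$.

**Lemma 6.4.** *Let $2\le\ell\le t-1$, and suppose that $\Gamma$ has no wheel with fewer than $2\ell$ triangles. Let $Q$ be a set of $2\ell$-wheels in $\Gamma$ such that each triangle of their sum is inside $B$ or $B'$. Then $Q$ splits into wheels inside $B$, wheels inside $B'$, and a set with zero sum.*

*Proof.* Partition $Q$ into minimal sets satisfying the hypothesis, and consider one with nonzero sum. Its wheels have a common hub $k$, which lies in $B$ or $B'$. If one of these sets omits $k$, replace it by the other. This does not change the hypothesis for wheels with hub $k$.

Apply Lemma 6.3 to the link of $k$ in $\Gamma$, with $g=2\ell$. By (4), $v(B_a)\ge\beta e(B_a)$. By (2), $\beta>1-1/\ell$. This forces $e(B_1)=0$, so the wheels are inside $B_1$. $\square$

**Lemma 6.5.** *Suppose that $\Gamma$ has no wheel with fewer than $2t$ triangles. Let $Q\subseteq\Gamma$ be such that each edge of $\partial Q$ is inside $B$ or $B'$. Then $Q$ splits into triangles inside $B$, triangles inside $B'$, and a set with zero boundary.*

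*Proof.* As before, it suffices to rule out a minimal $Q$ that has $\partial Q\ne0$ and no triangle inside $B$ or $B'$. Lemma 6.3 with $g=3$ gives $v(B_1)+v(B_2)\le|Q|$.

Consider a slice $k$ of $Q$. A vertex $u$ has odd degree in its link exactly when $uk\in\partial Q$. If $k$ is in neither $B_1$ nor $B_2$, all degrees are even. The link then contains a cycle, so it has at least $2t$ edges.

Suppose instead that $k$ is in exactly one of them, say $B_1$. Then all odd vertices of the link are in $B_1$. The link contains either a cycle, or a path with $s\ge1$ edges and both ends in $B_1$. In the second case (4) gives $s-1\ge\beta s$, so $s>t-1$ by (2). In both cases the link has at least $t$ edges.

So there are at most $|Q|/t$ pairs $(k,a)$ with $k$ a slice of $Q$ and $k\notin B_a$. Adding (4) for $B_1$ and $B_2$ gives

$$2\beta|Q|\ \le\ v(B_1)+v(B_2)+(\gamma-1)\frac{|Q|}{t}\ \le\ \Big(1+\frac{\gamma-1}{t}\Big)|Q|,$$

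which contradicts (2). $\square$

### 6.3 Stacking Linear Systems

We consider finite-valued variables, each located at an edge or a triangle.

**Definition 6.6.** A *local family* gives, for each closed $A$, a random assignment $\omega_A$ to the variables inside $A$. For all closed $B,B'\subseteq A$ we require:

(a) the restriction of $\omega_A$ to $B$ has the law of $\omega_B$;

(b) the restrictions to $B$ and to $B'$ are independent given the restriction to $B\cap B'$.

**Lemma 6.7.** *Suppose that a local family includes the signs $y_e$, and let $D\le L/8\Lambda^3$. Assign to each monomial its expectation in any closed set that contains its edges. This defines a degree $D$ pseudo-expectation.*

*Proof.* By Lemma 6.2, each monomial lies in a closed set of size at most $2\Lambda D$, and any two closed sets of this size lie in a common closed set. Expectations do not depend on the closed set chosen, by (a) and Lemma 6.2(b). So $\mathbb E[\phi\psi]$ is well defined whenever $\phi$ and $\psi$ are functions on two such sets.

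Let $\mathcal H_B$ be the space of functions of $\omega_B$ whose conditional expectation given each proper closed subset of $B$ is zero. By induction and orthogonal projection, every function of $\omega_B$ is a sum of elements of the spaces $\mathcal H_C$, for closed $C\subseteq B$.

If $B\ne B'$, then $B\cap B'$ is a proper closed subset of at least one of them. Conditioning on it and using (b) shows that $\mathbb E[\phi\psi]=0$ for $\phi\in\mathcal H_B$ and $\psi\in\mathcal H_{B'}$.

Now decompose each monomial of a polynomial $P$, and collect the terms in $\mathcal H_C$ into $\phi_C$. Then $\tilde{\mathbb E}P^2=\sum_C\mathbb E\phi_C^2\ge0$. $\square$

The next lemma adds a linear system whose equations depend on the variables already present.

**Lemma 6.8.** *Take a local family and new variables $u$ with values in $\mathbb F_2^h$. For each closed $A$ and each outcome of $\omega_A$, let $\mathcal E_A$ be a system of equations $\sum_{z\in W}u_z=b_W$ in the new variables inside $A$. For closed $B\subseteq A$, let $\mathcal E_B$ be the system given by the restricted outcome. Suppose that for all closed $B,B'\subseteq A$:*

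1. *$\mathcal E_B\subseteq\mathcal E_A$;*
2. *$\mathcal E_A$ has a solution;*
3. *every sum of left sides of $\mathcal E_A$ that involves only variables inside $B$ or inside $B'$ is a sum of left sides of $\mathcal E_B\cup\mathcal E_{B'}$.*

*Then adjoining a uniformly random solution of $\mathcal E_A$ to $\omega_A$ gives a local family.*

*Proof.* Fix $\omega_A$, and project the solution space onto the variables inside $B$ or $B'$. The image is cut out by those consequences of $\mathcal E_A$ that involve only these variables. By the three conditions, these are exactly the consequences of $\mathcal E_B\cup\mathcal E_{B'}$. So $(u_B,u_{B'})$ is a uniform solution of $\mathcal E_B\cup\mathcal E_{B'}$. Taking $B'=B$ gives (a).

Let $C=B\cap B'$. The law of $u_C$ given $\omega_A$ depends only on $\omega_C$. So $\omega_B$ and $\omega_{B'}$ remain independent given $(\omega_C,u_C)$. Given $(\omega_A,u_C)$, the vectors $u_B$ and $u_{B'}$ are independent, with laws depending only on $(\omega_B,u_C)$ and $(\omega_{B'},u_C)$ respectively. This gives (b). $\square$

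## 7 Putting the Pieces Together

*Proof of Theorem 1.3.* Take $E$ from Lemma 6.2(c), and start from the local family with no variables. For closed $A$, let $\Gamma_1(A)$ be the set of triangles of $\Omega\setminus E$ inside $A$.

We run stages $\ell=2,\dots,t-1$. Stage $\ell$ gives each triangle of $\Omega\setminus E$ a new label $u_x\in\mathbb F_2^h$, where $h=\lceil(2t\Lambda)^3\rceil$, and sets

$$\Gamma_\ell(A)=\{x\in\Gamma_{\ell-1}(A):u_x=0\}.$$

We maintain that $\Gamma_{\ell-1}(A)$ has no wheel with fewer than $2\ell$ triangles. This is trivial for $\ell=2$.

*Removing the $2\ell$-wheels.* Call a minimal nonempty zero-sum set of $2\ell$-wheels in $\Gamma_{\ell-1}(A)$ a *circuit*. Join two wheels if they lie in a common circuit, and call the connected components *clusters*.

If a wheel $W$ is inside a closed set $B\subseteq A$, then so is its whole cluster. To see this, let $Q$ be a circuit containing $W$, and apply Lemma 6.4 to $Q\setminus\{W\}$ with $B'=B$. The zero-sum part is empty by minimality, so $Q$ is inside $B$. Repeat along the cluster.

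This has two consequences. First, the clusters computed in $B$ are also clusters in $A$. Second, by Lemma 6.2 each wheel lies in a closed subset of $A$ of size at most $2t\Lambda$, so each cluster involves at most $h$ triangles.

Within each cluster, assign distinct standard basis vectors of $\mathbb F_2^h$ to its triangles, in lexicographic order. Let $b_W\ne0$ be the sum of these vectors over $W$. Let $\mathcal E_A$ be the system

$$\sum_{x\in W}u_x=b_W\qquad\text{for every $2\ell$-wheel }W\subseteq\Gamma_{\ell-1}(A).$$

We check the conditions of Lemma 6.8. Condition 1 holds because clusters do not depend on the ambient closed set. Condition 2 holds because the $b_W$ sum to zero over each circuit, and each zero-sum set of wheels is a disjoint union of circuits. Condition 3 is Lemma 6.4.

So we obtain a local family. Since $b_W\ne0$, each $2\ell$-wheel contains a nonzero label, and none survives in $\Gamma_\ell(A)$.

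*Satisfying the survivors.* Finally, add the signs $y_e$, viewed as elements of $\mathbb F_2$, with the equations

$$\chi_x=\sigma_x\qquad\text{for }x\in\Gamma_{t-1}(A).$$

Condition 1 is clear, and condition 3 is Lemma 6.5. For condition 2, we show that the left sides are linearly independent. Suppose that $\partial Q=0$ for some $Q\subseteq\Gamma_{t-1}(A)$ containing a triangle $x$. The vertex set of $x$ is closed. Applying Lemma 6.5 to $Q\setminus\{x\}$, with $B=B'$ equal to this set, gives $\partial(Q\setminus\{x\})=0$. But this boundary is $\partial x\ne0$.

Lemmas 6.8 and 6.7 now give a pseudo-expectation of degree $n^{\Omega(1)}$.

*Its values.* For $x\notin E$, we may compute $\tilde{\mathbb E}\chi_x$ in the closed set formed by the three vertices of $x$. This set contains no wheels, so the labels there are uniform and independent. If $x$ is observed, it survives with probability $c=2^{-h(t-2)}$, and then $\chi_x=\sigma_x$. In every other case $\chi_x$ is a uniform sign. So $\tilde{\mathbb E}\chi_x$ equals $c\sigma_x$ for observed $x$, and zero for unobserved $x$.

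The entries in $E\cap\Omega$ change the empirical correlation by $o(1)$, so $R^m(\mathcal K_D)\ge c-o(1)$. $\square$

*Proof of Corollary 1.4.* Let $M_{ijk}=(-1)^{\sum_{a\le s}i_aj_ak_a}$, where $i_a,j_a,k_a$ are the last $s$ binary digits of the indices and $s$ is a large constant. Splitting according to the digits of $k$ shows that $\|M\|_{\mathcal A}\le2^s$. Part (a) follows from Theorem 1.1.

For (b), apply Theorem 1.3 with $\sigma=M$ and divide the resulting tensor by $c$. This is feasible for $(K)$, so every optimum $X$ has $\|X\|_{\mathcal K_D}\le1/c$.

Three applications of Cauchy–Schwarz, each of degree at most four, remove the factors $y_{ij}$, $y_{ik}$ and $y_{jk}$ in turn. For $Y\in\mathcal K_D$ they give

$$\langle M,Y\rangle^8\le\mathbb E_{i^0,i^1,j^0,j^1,k^0,k^1}\prod_{a,b,d\in\{0,1\}}M_{i^aj^bk^d}=(3/4)^s+o(1).$$

Since $c$ does not depend on $s$, we can choose $s$ so that $\|X-M\|_2^2\ge1-2\langle M,X\rangle\ge1-\varepsilon$. $\square$

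*Proof of Theorem 1.5.* With probability $1-o(1)$, the entry $x=(i,j,k)$ is not observed. If $\alpha>1$, then with probability $1-o(1)$ no observed triangle contains the edge $ik$, and we are done. So assume $(1+\gamma)/4<\alpha\le1$.

The entries of $M$ are linear forms in uniform bits. If $M_x$ is not independent of some $n^c$ observed values, there is a minimal set $Q$ with $\partial Q=0$ such that $x\in Q$, $Q\setminus\{x\}\subseteq\Omega$ and $f=|Q|\le n^c+1$.

Say that $Q$ has $v$ vertices, $e$ edges and $z$ slices. Its graph is connected and contains $f-1$ independent cycles, so $e-v+1\ge f-1$. Also $2e\le3f$, and hence $v\le f/2+2$. Each link contains a cycle, so $z\le f/4$. The expected number of such $Q$ is therefore at most

$$\sum_{f}f^{O(f)}\,n^{(f/2-1)+(\gamma-1)(f/4-1)-\alpha(f-1)}\ \le\ \sum_{f}\Big(f^{O(1)}\,n^{(1+\gamma)/4-\alpha}\Big)^f .$$

For small $c$, this is $o(1)$. $\square$

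## Conclusions

The Rademacher complexity of sum-of-squares norms measures the cost of certifying generalization, and this can be polynomially larger than the cost of predicting. The largest gap in our family is between $V$ and $V^{17/16}$ observations, where $V$ is the number of parameters. We do not know how large the gap can be for other sampling distributions.

Our lower bound concerns only the sum-of-squares hierarchy. It would be interesting to know whether any polynomial time algorithm can strongly refute random 3-XOR on triangles when $\alpha_{\rm sos}<\alpha<\alpha_{\rm pred}$.

## References

[1] S. Allen, R. O'Donnell and D. Witmer. How to refute a random CSP. *FOCS*, 2015.

[2] L. Babai, N. Nisan and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *JCSS*, 1992.

[3] E. Babson, C. Hoffman and M. Kahle. The fundamental group of random 2-complexes. *J. Amer. Math. Soc.*, 2011.

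[4] A. Bandeira, D. Kunisky and A. Wein. Computational hardness of certifying bounds on constrained PCA problems. *ITCS*, 2020.

[5] B. Barak, S. O. Chan and P. Kothari. Sum of squares lower bounds from pairwise independence. *STOC*, 2015.

[6] B. Barak and A. Moitra. Tensor prediction, Rademacher complexity and random 3-XOR. arXiv:1501.06521. Published as: Noisy tensor completion via the sum-of-squares hierarchy, *COLT*, 2016.

[7] V. Chandrasekaran, B. Recht, P. Parrilo and A. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.*, 2012.

[8] D. Conlon and J. Lee. Finite reflection groups and graph norms. *Adv. Math.*, 2017.

[9] I. Dinur, Y. Filmus, P. Harsha and M. Tulsiani. Explicit SoS lower bounds from high-dimensional expanders. *ITCS*, 2021.

[10] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

[11] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.*, 2001.

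[12] P. Haxell, Y. Kohayakawa and T. Łuczak. Turán's extremal problem in random graphs: forbidding even cycles. *J. Combin. Theory B*, 1995.

[13] E. Hrushovski. A new strongly minimal set. *Ann. Pure Appl. Logic*, 1993.

[14] P. Kothari, A. Lin and P. Manohar. Strongly refuting semirandom linear systems in subexponential time. arXiv:2609.30052, 2026.

[15] P. Kothari and R. Livni. Agnostic learning by refuting. *ITCS*, 2018.

[16] P. Kothari, R. Mori, R. O'Donnell and D. Witmer. Sum of squares lower bounds for refuting any CSP. *STOC*, 2017.

[17] H. Luo, A. Ma, L. Stephan and Y. Zhu. Wedge sampling: efficient tensor completion with nearly-linear sample complexity. arXiv:2602.05869, 2026.

[18] D. Mesner and P. Bhattacharya. Association schemes on triples and a ternary algebra. *J. Combin. Theory A*, 1990.

[19] A. Montanari. Optimization of the Sherrington–Kirkpatrick Hamiltonian. *FOCS*, 2019.

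[20] A. Montanari and N. Sun. Spectral algorithms for tensor completion. *Comm. Pure Appl. Math.*, 2018.

[21] A. Potechin and D. Steurer. Exact tensor completion with sum-of-squares. *COLT*, 2017.

[22] P. Raghavendra, S. Rao and T. Schramm. Strongly refuting random CSPs below the spectral threshold. *STOC*, 2017.

[23] A. Schmidhuber and M. Hastings. The Kikuchi hierarchy is sharp for $k$XOR. arXiv:2607.29672, 2026.

[24] G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. *FOCS*, 2008.

[25] S. Shelah and J. Spencer. Zero-one laws for sparse random graphs. *J. Amer. Math. Soc.*, 1988.

[26] F. Tian, M. Pasha, M. Kilmer, E. Miller and A. Patra. Tensor completion with BMD factor nuclear norm minimization. arXiv:2402.13068, 2024.

[27] L. Trevisan, M. Tulsiani and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.

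[28] J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII*, 2016.

[29] I. Zadik, M. J. Song, A. Wein and J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. *COLT*, 2022.
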